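\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Regret}{\mathrm{Regret}}

\newtheorem{theorem}{Theorem}
\newtheorem*{formaltheorem}{Theorem 1}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Weight Formula for\\ Regret Minimization Experience Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prioritized replay gives unequal weights to stored transitions. Liu et
al.~\cite{liu} state that the weights solving a relaxed regret minimization
problem are a product of four explicit factors, up to a relative error bounded by
the recurring probability of the policy. Their calculation makes three
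simplifications that are not part of the problem they write down. We show by a
one-state example that the statement is false for the problem as written. With the
three simplifications included in the relaxation, we give a short proof of the
whole conclusion, for discrete and continuous spaces at once. The proof consists of
one renewal identity and one perturbation of the weights. It needs no Lagrangian,
discretization or continuity assumption, and it gives the error term in closed form.
\end{abstract}

\section{Introduction}

An off-policy agent fits its Q function to transitions from a replay buffer, and
the result depends on how these transitions are weighted. Established rules favor
large TD error~\cite{per}, accurate targets~\cite{discor} or on-policy
data~\cite{lfiw}. The main theorem of Liu et al.~\cite[Thm.~1]{liu} obtains all
three criteria from a relaxation of policy regret, and it is the basis of the
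algorithms ReMERN and ReMERT. Its proof uses five lemmas, a KKT calculation and a
limit of aggregated MDPs.

In this paper, we first determine what can be proved. For the relaxed problem
displayed in~\cite{liu}, the theorem is false (Prop.~\ref{prop:counter}), so we do
not prove it in that form. The calculation in~\cite{liu} concerns a further
simplified problem, which we call the \emph{decoupled relaxation}. For this problem
we prove both the discrete and the continuous formula, with the original error
bound in two-sided form (Thm.~\ref{thm:main}).

The proof is short because we compute the effect of revisiting a state rather than
estimate it. As a function of $Q(s,a)$, the occupancy $d^\pi(s,a)$ is a constant
times a softmax probability, for a slightly tilted policy. The error term of the
theorem comes entirely from this tilt. It then suffices to move a little weight
from one set to another, which can be done in any state-action space.

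\section{Background}

\subsection{Preliminaries}

We consider an MDP with separable metric spaces $\mathcal S$ and $\mathcal A$,
rewards in $[0,R_{\max}]$ and discount $\gamma\in(0,1)$. All functions are
measurable. We write $\eta(\pi)$ for the expected return, $d^\pi$ for the
normalized discounted occupancy, $Q^*$ for the optimal Q function and
$\mathcal B^*$ for the Bellman optimality operator. The regret is
$\Regret(\pi)=\eta(\pi^*)-\eta(\pi)$.

Policies are densities with respect to a $\sigma$-finite measure $\nu$ on
$\mathcal A$. This is counting measure for discrete actions and has no atoms for
continuous actions. A function $Q$ defines the softmax policy
$\pi_Q(a|s)\propto e^{Q(s,a)}$, which we always assume normalizable.

Let $\mu$ be the buffer distribution and $\mathcal Q$ a function class. A
\emph{weight} is a function $w\ge0$ with $\E_\mu w=1$. At iteration $k$, a weight
$w_k$ produces
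\begin{equation}\label{eq:update}
Q_k\in\argmin_{Q\in\mathcal Q}\E_\mu\big[w_k\,(Q-\mathcal B^*Q_{k-1})^2\big],
\qquad \pi_k=\pi_{Q_k}.
\end{equation}
We abbreviate
\[
\delta=\mathcal B^*Q_{k-1}-Q_k,\qquad h=e^{-|Q_k-Q^*|},\qquad
\alpha(s,a)=\nu(\{a\})\,\pi_k(a|s).
\]
Thus $\alpha=\pi_k$ for discrete actions and $\alpha=0$ for continuous actions.

\begin{definition}[Recurring Probability~\cite{liu}]
Start from $(s_0,a_0)=(s,a)$, follow $\pi$, and let $\tau=\inf\{t\ge1:s_t=s\}$.
With $\gamma^\infty=0$, put $R^\pi(s,a)=\E[\gamma^\tau]$ and
$\epsilon_\pi=\sup_{s,a}R^\pi(s,a)$. In particular $\epsilon_\pi\le\gamma$.
\end{definition}

\subsection{Related Work}

Kumar et al.~\cite{discor} derived replay weights from a soft-min objective, a
Lagrangian and a diagonal formula for the derivative of $Q_k$ in the sampling
distribution. Liu et al.~\cite{liu} started from regret and accounted for the
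dependence of $d^{\pi_k}$ on $Q_k$. The weight formula, the recurring probability
and the separation of first visits from later visits are theirs.
MAC-PO~\cite{macpo} and ReMIX~\cite{remix} take the same route in multi-agent
problems. We know of no earlier proof that shortens it.

The renewal identity we use is classical~\cite[Ch.~XIII]{feller}. In finite MDPs,
M\"uller and Mont\'ufar~\cite[Thm.~4 and Prop.~6]{muller} show that the occupancy
is a rational function of degree at most one in the policy at a single state,
refining the line theorem of Dadashi et al.~\cite{dadashi}. Our
Lemma~\ref{lem:tilt} is an explicit case of that phenomenon, proved directly. The
perturbation argument is the usual one from the calculus of variations.

\section{Prioritization Weights via a Renewal Identity}

\subsection{Revisiting the Original Statement}\label{sec:revisit}

In~\cite[App.~A]{liu}, regret minimization is relaxed to
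\begin{equation}\label{eq:printed}
\min_{w_k}\ J(Q_k)\quad\text{subject to \eqref{eq:update}},\qquad
J(Q)=-\log\E_{d^{\pi_Q}}\big[e^{-|Q-Q^*|}\big].
\end{equation}
The theorem asserts that a solution satisfies, for a constant $Z>0$,
\begin{equation}\label{eq:claim}
w_k=\frac{E_k+\epsilon_k}{Z},\qquad
E_k=\frac{d^{\pi_k}}{\mu}\,(2-\alpha)\,h\,|\delta|,\qquad
|\epsilon_k|\le\epsilon_{\pi_k}E_k .
\end{equation}
For continuous actions, $E_k$ is the function called $F_k$ in~\cite{liu}. The error
bound is printed there without the absolute value, but it is used to conclude that
$\epsilon_k$ is negligible, so we read it as two-sided. On a finite space with
$E_k>0$, every weight satisfies the one-sided version for a small enough $Z$.

\begin{proposition}\label{prop:counter}
For every $\gamma\in(0,1)$, and for both discrete and continuous actions, there is
an instance with continuous Q functions and transitions in which
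Problem~\eqref{eq:printed} has solutions and none of them
satisfies~\eqref{eq:claim}.
\end{proposition}

\begin{proof}
Take one state, zero rewards, $\mathcal A=\{0,1\}$ or $[0,1]$, and uniform $\nu$ and
$\mu$. Then $Q^*=0$ and $\epsilon_\pi=\gamma$ for every $\pi$. Fix
$K>\frac{1+\gamma}{1-\gamma}$ and let $f(a)=1-(K+1)a$. Its positive and negative
parts satisfy $\E_\mu f^-\ge K\,\E_\mu f^+>0$. Let
$\mathcal Q=\{\theta f:\theta\in\mathbb R\}$ and $Q_{k-1}=f$.

The Bellman target is the constant $\gamma$, so $Q_k=\theta f$ with
$\theta=\gamma\,\E_\mu[w_kf]/\E_\mu[w_kf^2]$. We have $J(\theta f)\ge0$, with
equality exactly when $\theta=0$. Hence the solutions are the weights with
$\E_\mu[w_kf]=0$, and such weights exist because $f$ takes both signs. At each
solution, $d^{\pi_k}=\mu$ and $E_k$ is a positive constant. With $C=E_k/Z$,
Eq.~\eqref{eq:claim} would give $(1-\gamma)C\le w_k\le(1+\gamma)C$, and therefore
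\[
0=\E_\mu[w_kf]\le C\big((1+\gamma)\E_\mu f^+-(1-\gamma)\E_\mu f^-\big)<0.\qedhere
\]
\end{proof}

The example applies equally to any objective that is minimized only at $Q=Q^*$.

\subsection{Problem Formulation of the Decoupled Relaxation}\label{sec:formulation}

The proof of \cite[Lemma~5]{liu} compares $w_k$ with nearby weights $w$ under three
conventions. We list them with the steps of that proof in which they appear.

\begin{itemize}[leftmargin=*]
\item \textbf{Each value responds only to its own weight} (Step~3). The derivative
of $Q_k$ in $p=w_k\mu$ is taken to be the diagonal matrix with entries $\delta/p$,
which requires $w_k>0$. Integrating this rule makes the residual inversely
proportional to the weight. Replacing $w_k$ by $w$ then raises $Q_k$ by
\[
u_w=g\,(1-w_k/w),
\]
with $g=\delta$. Step~5 uses $|\delta|$ in place of $\delta$. To cover both
readings, we allow any $g$ with $|g|=|\delta|$.

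\item \textbf{Each value affects only its own term of $J$} (Steps~4 and~5). A change
in $Q_k(s,a)$ is evaluated through $d^{\pi_k}(s,a)h(s,a)$ alone. Its effect on the
occupancy of other pairs is dropped.

\item \textbf{The value error has one sign} (Step~5). The function $Q_k$ is treated
as an underestimate of $Q^*$, so raising it by $u$ multiplies $h$ by $e^u$.
\end{itemize}

To write out the second convention, fix $(s,a)$ and let $\pi^u$ be the softmax
policy obtained by adding $u$ to $Q_k(s,a)$ only. Let $N^\pi(s)$ be the expected
discounted number of visits to $s$ when starting from $s$. By the Markov property,
the occupancy of $s$ is $N^\pi(s)$ times a first-visit factor that does not depend
on $\pi(\cdot|s)$. So $d^{\pi_k}(s,a)$ is multiplied by
\begin{equation}\label{eq:m}
m(u;s,a)=\frac{N^{\pi^u}(s)\,\pi^u(a|s)}{N^{\pi_k}(s)\,\pi_k(a|s)}.
\end{equation}
At a state of zero mass we take \eqref{eq:m} as the definition of this factor,
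keeping the first-visit factor fixed as in~\cite{liu}. We omit $(s,a)$ from now on.

\begin{definition}[Decoupled Relaxation]\label{def:relax}
Given a positive weight $w_k$ and its update $Q_k$, the three conventions turn $J$
into
\begin{equation}\label{eq:Jk}
J_k(w)=-\log\E_{d^{\pi_k}}\big[h\,e^{u_w}\,m(u_w)\big].
\end{equation}
We say that $w_k$ solves the decoupled relaxation if $J_k(w)\ge J_k(w_k)$ for all
weights $w$ with $\sup|w/w_k-1|$ sufficiently small.
\end{definition}

Note that $J_k(w_k)=J(Q_k)$, and that the definition covers both local and global
minimizers. We can now state the result. Its formal version is proved in
Appendix~\ref{app:proof}.

\begin{theorem}[Informal]\label{thm:main}
Unless the Bellman residual vanishes, every solution of the decoupled relaxation
satisfies~\eqref{eq:claim}. More precisely,
$w_k\propto\frac{d^{\pi_k}}{\mu}(2-q)\,h\,|\delta|$, where
\begin{equation}\label{eq:q}
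q(s,a)=\alpha(s,a)\,
\frac{1-R^{\pi_k}(s,a)}{\E_{b\sim\pi_k(\cdot|s)}[1-R^{\pi_k}(s,b)]}.
\end{equation}
\end{theorem}

For discrete actions, $q$ is the policy $\pi_k$ tilted toward actions that do not
lead back to $s$ soon. For continuous actions $q=0$, and the error term is zero.

\subsection{Comparison with the Original Proof}

\begin{itemize}[leftmargin=*]
\item \textbf{Revisits.} Lemmas~1 and~2 of~\cite{liu} estimate the change in
$d^\pi(s)$ visit by visit. We replace them by one identity. This also repairs the
argument, because their bound $|\partial d^\pi(s)/\partial\pi(s)|\le\epsilon_\pi d_1$,
with $d_1$ the first-visit factor, can fail. If one action, chosen with probability
$x>0$, stays at $s$ and the other leaves forever, then $\epsilon_\pi=\gamma$ and
$d^\pi(s)=d_1/(1-\gamma x)$. The derivative in $x$ exceeds $\gamma d_1$.

\item \textbf{Optimality and continuous spaces.} One perturbation replaces both the
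KKT calculation and the limit of aggregated MDPs. The continuity assumptions on $Q$
and on the transitions are no longer needed.

\item \textbf{The link to regret.} The passage from regret to $J$ in~\cite{liu} uses
$\E X\le-\log\E e^{-X}$, whereas Jensen's inequality gives the reverse. The weight
formula does not depend on this step. Appendix~\ref{app:more} gives a short valid
replacement for bounded value errors.
\end{itemize}

\section{Conclusion and Future Work}

Once its relaxation is fully specified, the weight formula of Liu et al.\ follows
from a renewal identity and a perturbation argument. The conventions of
Section~\ref{sec:formulation} are modelling choices, and Prop.~\ref{prop:counter}
shows that the formula fails when they are removed. This does not bear on the
experimental results for ReMERN and ReMERT. It remains to identify function classes
for which the decoupled relaxation approximates Problem~\eqref{eq:printed} well.

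\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We make one assumption.

\begin{assumption}\label{ass}
The density $d^{\pi_k}/\mu$ exists, and $\delta$ is not zero $d^{\pi_k}$-almost
everywhere.
\end{assumption}

The first condition is a hypothesis of~\cite{liu}. If the second fails, then $E_k=0$
almost everywhere and no weight satisfies~\eqref{eq:claim}.

The following lemma contains everything we need about the dynamics.

\begin{lemma}\label{lem:tilt}
The function $q$ in \eqref{eq:q} takes values in $[0,1]$ and satisfies
\[
m(u)=\frac{e^u}{1-q+qe^u},\qquad |\alpha-q|\le\epsilon_{\pi_k}.
\]
\end{lemma}

\begin{proof}
Fix $(s,a)$, and write $R(b)=R^{\pi_k}(s,b)$ and $\epsilon=\epsilon_{\pi_k}<1$. After
its first action, a trajectory does not use the policy at $s$ until it returns. So
$R$ is the same for every $\pi=\pi^u$. Splitting at the first return gives
$N^\pi(s)=1+\E_{b\sim\pi(\cdot|s)}[R(b)]\,N^\pi(s)$, and hence
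\[
N^\pi(s)\,\pi(a|s)=\frac{\pi(a|s)}{\int\pi(b|s)\,(1-R(b))\,\nu(db)}.
\]
The right side is unchanged when $\pi(\cdot|s)$ is rescaled. We may therefore pass
from $\pi_k$ to $\pi^u$ by multiplying $\pi_k(a|s)$ alone by $e^u$. At $u=0$, the
point $a$ contributes the fraction $q$ of the integral. So the numerator is
multiplied by $e^u$ and the denominator by $1-q+qe^u$.

Since $1-\epsilon\le1-R\le1$, the fractions contributed by $a$ and by the other
actions satisfy
\[
q\ge(1-\epsilon)\alpha,\qquad 1-q\ge(1-\epsilon)(1-\alpha).
\]
Thus $-\epsilon(1-\alpha)\le\alpha-q\le\epsilon\alpha$.
\end{proof}

\begin{formaltheorem}[Formal]
Let $w_k$ solve the decoupled relaxation of Definition~\ref{def:relax}, and let
Assumption~\ref{ass} hold. Then there is a constant $Z>0$ such that, $\mu$-almost
everywhere,
\begin{equation}\label{eq:exact}
w_k=\frac1Z\,\frac{d^{\pi_k}}{\mu}\,(2-q)\,h\,|\delta|.
\end{equation}
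Consequently \eqref{eq:claim} holds with
$\epsilon_k=\frac{d^{\pi_k}}{\mu}(\alpha-q)\,h\,|\delta|$, which is zero for
continuous actions.
\end{formaltheorem}

\begin{proof}
\textbf{Step 1: Moving weight between two sets.} Let $p$ be the probability measure
$w_k\mu$. We claim that
\[
H=\frac{d^{\pi_k}}{\mu}\,\frac{(2-q)\,h\,g}{w_k}
\]
is constant $p$-almost everywhere. If not, there are a number $c$ and sets
$B_+\subseteq\{H>c\}$ and $B_-\subseteq\{H<c\}$ of positive $p$-measure. After
shrinking them, we may assume that $g$ is bounded on both. Put
\[
v=\frac{\mathbf 1_{B_+}}{p(B_+)}-\frac{\mathbf 1_{B_-}}{p(B_-)},\qquad
w=w_k(1+\lambda v).
\]
For small $|\lambda|$, the function $w$ is a positive weight. Moreover,
$u_w=\lambda gv/(1+\lambda v)$ and its derivative in $\lambda$ are uniformly
bounded, so we may differentiate under the expectation in \eqref{eq:Jk}. By
Lemma~\ref{lem:tilt}, the derivative of $e^um(u)$ at $u=0$ is $2-q$. Hence
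\[
\frac{d}{d\lambda}\,e^{-J_k(w)}\Big|_{\lambda=0}
=\E_{d^{\pi_k}}[h\,(2-q)\,g\,v]=\E_p[Hv]>c-c=0 .
\]
A small $\lambda>0$ therefore lowers $J_k$, which is a contradiction.

\textbf{Step 2: Reading off the weights.} Since $w_k>0$, the measures $p$ and $\mu$
have the same null sets. Let $Z$ be the constant value of $|H|$. It is positive by
Assumption~\ref{ass}, and $|H|=Z$ is Eq.~\eqref{eq:exact}. Finally,
$2-q=(2-\alpha)+(\alpha-q)$, and Lemma~\ref{lem:tilt} gives
$|\alpha-q|\le\epsilon_{\pi_k}\le\epsilon_{\pi_k}(2-\alpha)$. This
proves~\eqref{eq:claim}.
\end{proof}

\section{Further Properties of the Relaxation}\label{app:more}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{The Relation Between $J$ and Regret}

\begin{proposition}
If $|Q-Q^*|\le M$ everywhere, then
\[
\Regret(\pi_Q)\le\Regret(\pi_{Q^*})+\frac{R_{\max}\,e^M}{(1-\gamma)^2}\,J(Q).
\]
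\end{proposition}

\begin{proof}
Let $\pi=\pi_Q$, $\pi'=\pi_{Q^*}$ and $\Delta=Q^*-Q$. At each state,
$\pi'=\pi e^\Delta/\E_\pi e^\Delta$. Comparing both policies with $\pi e^\Delta$
gives
\[
\|\pi'-\pi\|_1\le|1-\E_\pi e^\Delta|+\E_\pi|e^\Delta-1|
\le2e^M\,\E_\pi\big[1-e^{-|\Delta|}\big].
\]
The performance difference identity~\cite[Lemma~6.1]{kakade} states that
\[
\eta(\pi')-\eta(\pi)=\frac1{1-\gamma}\,\E_{s\sim d^\pi}
\big[\E_{a\sim\pi'}Q^{\pi'}(s,a)-\E_{a\sim\pi}Q^{\pi'}(s,a)\big],
\]
where $Q^{\pi'}$ is the Q function of $\pi'$. Since
$0\le Q^{\pi'}\le R_{\max}/(1-\gamma)$, the bracket is at most
$\frac{R_{\max}}{2(1-\gamma)}\|\pi'-\pi\|_1$. Now apply $1-x\le-\log x$ with
$x=\E_{d^\pi}e^{-|\Delta|}$.
\end{proof}

So, for a uniformly bounded class $\mathcal Q$, minimizing $J$ does minimize an
upper bound on regret, and the bound is an equality at $Q=Q^*$. We make no such
claim for $J_k(w)$ when $w\ne w_k$.

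\subsection{A Converse to Theorem~\ref{thm:main}}

Like the calculation in~\cite{liu}, Theorem~\ref{thm:main} gives a necessary
condition. The condition is also sufficient when $g$ is nonnegative and small.

\begin{proposition}\label{prop:converse}
If a positive weight $w_k$ satisfies \eqref{eq:exact} and $0\le g\le\frac12$, then
$w_k$ minimizes $J_k$ over all positive weights.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:tilt}, $\log(e^um(u))$ is concave in $u$, so
$e^um(u)\le e^{(2-q)u}$. Put $x=w/w_k$ and $\beta=(2-q)g\in[0,1]$. The inequality
$1-1/x\le\log x$ and the concavity of $x^\beta$ give
\[
e^{u_w}m(u_w)\le e^{\beta(1-1/x)}\le x^\beta\le1+\beta(x-1).
\]
Multiply by $h$, integrate against $d^{\pi_k}$ and use \eqref{eq:exact}. The result
is $e^{-J_k(w)}\le e^{-J_k(w_k)}+Z\,\E_\mu[w-w_k]=e^{-J_k(w_k)}$.
\end{proof}

For example, take the two-action construction of Prop.~\ref{prop:counter}, now with
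$K=1$ and $\gamma\le\frac12$. The weight $w_k=1$ gives $Q_k=0$ and
$\delta=|\delta|=\gamma$, and it solves the decoupled relaxation by
Prop.~\ref{prop:converse}. We do not claim that solutions always exist. Step~1
forces $g$ to have constant sign. For the signed choice $g=\delta$, this is
impossible if the loss in \eqref{eq:update} is finite and $\mathcal Q$ is closed
under adding constants, since then $\E_\mu[w_k\delta]=0$.

\subsection{The Terms Dropped by Decoupling}

A small recurring probability does not justify the second convention. Take one
state, finitely many actions and $Q_k<Q^*$, and write $\pi=\pi_k$. The full
derivative of $\sum_b\pi(b)h(b)$ in $Q_k(a)$ is $\pi(a)(2h(a)-\E_\pi h)$. The second
convention keeps $\pi(a)(2-\pi(a))h(a)$. When $h$ is constant, these two functions
of $a$ are proportional only if $\pi$ is uniform, however small
$\epsilon_\pi=\gamma$ is. The factor $2-\pi_k$ is thus specific to the decoupled
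relaxation.

\end{document}
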